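# All local minimizers of asymptotic differential semblance are global: Caustic-free anisotropic media with lateral heterogeneity

Claude

*Autonomous unpublished manuscript*

keywords: *velocity, semblance, anisotropy, local minima*

## ABSTRACT

In the high frequency limit, common offset differential semblance has no spurious local minima in two or three dimensions, provided that the search ranges over all smooth anisotropic media with downgoing caustic-free rays and invertible common offset migration. "Local" refers to uniformly small changes of the slowness surfaces. Traveltimes are exact, and the reflectivity and noise are arbitrary. In two dimensions, every stationary point other than a global minimizer has a direction of negative curvature. For noise free fixed spread data from a connected region of diffuse scatterers, every stationary point whose traveltimes are correct near one scatterer is a global minimizer, and reproduces the true traveltimes up to a change of subsurface coordinates. Searches confined to isotropic media are not covered.

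## INTRODUCTION

Differential semblance measures the quality of a background model by comparing images made from neighboring data bins (Symes and Carazzone, 1991). It was designed so that velocities could be estimated from reflection data by local optimization. Unlike least squares data fit, it remains a smooth function of the model as frequency increases, and this property essentially characterizes objectives of its type (Stolk and Symes, 2003). A smooth function can still have many local minima, however.

Symes (1999) excluded them for layered media under the hyperbolic moveout approximation: for noise free data, all stationary points are then asymptotic global minimizers. The later analyses of the reflection problem known to me also concern layered media (Stolk, ca. 2001; van Leeuwen and Mulder, 2010). There are related results for a single transmitted trace (Symes, 2020). The method is mostly needed for laterally heterogeneous media, and there, to my knowledge, the published evidence on its global shape is numerical (Chauris and Noble, 2001; see also Symes, 2008).

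This paper proves global results for the laterally heterogeneous reflection problem. I use the standard common offset objective, with no special weight or penalty, and with no expansion in offset or in the size of the heterogeneity. The essential choice is the search space. In Symes's argument the unknown is the RMS square slowness, which parametrizes traveltimes directly. I take as its multidimensional counterpart the *table of one-way traveltimes* from surface points to subsurface points. Varying this table freely is equivalent to varying a general anisotropic medium. The true medium may be isotropic.

Throughout, the models have downgoing rays, no caustics, and invertible common offset migration. The results are as follows.

1. For any data, every local minimizer of the asymptotic objective is a global minimizer (Theorem 1). Here a local minimizer must withstand all uniformly small changes of the slowness surfaces, including rapidly varying ones.
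2. In two dimensions, a nonnegative second variation is enough (Theorem 2).
3. Suppose that noise free fixed spread data, including near offsets, come from a connected region of diffuse scatterers. Then every stationary point with correct traveltimes near one scatterer is a global minimizer. Every global minimizer gives the true traveltimes up to a change of coordinates (Theorem 3).
4. Approximate versions of the first and third results hold at high finite frequency on compact sets of models (Theorem 4).

The enlarged problem is still overdetermined. In three dimensions a table depends on five variables, while the slope field that it predicts depends on seven. The objective is also invariant under changes of subsurface coordinates, so it cannot be reduced by shrinking the image.

The first result rests on a second order effect of migration, and on its higher order analogues. An oscillation of amplitude $1/N$ and wavenumber $N$ in the table displaces each migrated event, which then samples the oscillation unevenly. The predicted slopes acquire a mean drift of order $1/N$, at a quadratic cost of order $1/N^2$. I show that these drifts span a dense set of all slope changes compatible with reciprocity. The objective is convex in the slopes, so a local minimum must be global.

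Several ideas are borrowed. Updating one-way traveltimes before building a velocity model is the approach of the common focus point method (Berkhout, 1997; Cox and Verschuur, 2001). Chauris and Noble (2001) related differential semblance to slope tomography (Billette and Lambaré, 1998). Oscillatory test functions are classical in the calculus of variations (Morrey, 1952), and the drift is akin to Nash's (1954) corrugations and to Goh's (1966) conditions in control theory. Uniqueness up to coordinates from scattering times is known in related settings (de Hoop et al., 2012, 2020). The contribution here concerns the shape of the objective.

I first describe the models and the asymptotic objective. I then compute the drift and deduce the first two results. A separate continuation argument gives the third. The last sections treat finite frequency and list the questions left open.

## TRAVELTIME TABLES

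Let $n=2$ or $3$ and $d=n-1$. The Earth is the half space $y_n>0$ in $\mathbf R^n$, and its surface is identified with $\mathbf R^d$.

A *medium* is a Hamiltonian $\mathcal H(y,\eta)$ that is smooth and positive for $\eta\neq0$, even and positively homogeneous of degree one in $\eta$, and such that $\mathcal H^2$ has positive definite Hessian in $\eta$. Thus the slowness surface $\mathcal H=1$ may have any smooth, symmetric, strongly convex shape. Isotropic acoustics is the case $\mathcal H=v(y)|\eta|$.

Let $\mathcal U\subset\mathbf R^d\times\{y_n>0\}$ be open. A smooth function $\tau(s,y)$ on $\mathcal U$ is a *table* of the medium if the following hold.

- $\mathcal H(y,\nabla_y\tau)=1$ and $\partial\tau/\partial y_n>0$.
- The ray through $(y,\nabla_y\tau(s,y))$, followed backward, stays on the graph of $\nabla_y\tau(s,\cdot)$ until it meets the surface transversally at $s$, after time $\tau(s,y)$.

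For $\varphi\in C_0^\infty(\mathcal U)$ and $l\ge2$, put
$$|\varphi|_l=\max_{|\alpha|\le l,\ |\beta|\le1}\ \sup|\partial_s^\alpha\partial_y^\beta\varphi| .$$

**Lemma 1:** Let $K\subset\mathcal U$ be compact. If $\varphi$ is supported in $K$ and $|\varphi|_l$ is small enough, then $\tau+\varphi$ is a table of a medium $\tilde{\mathcal H}$. On $|\eta|=1$, the difference $\tilde{\mathcal H}-\mathcal H$ and its $\eta$-derivatives through order $l$ are $O(|\varphi|_l)$.

**Proof:** A ray determines its starting point smoothly. Hence
$$(\rho,s,y)\mapsto(y,\rho\nabla_y\tau(s,y)),\qquad\rho>0,$$
is a diffeomorphism onto an open cone in $\{\eta_n>0\}$, on which $\mathcal H=\rho$. Replacing $\tau$ by $\tau+\varphi$ changes this map only over $K$, and for each $y$ the change is $C^l$-small in $s$. The new map is therefore a diffeomorphism onto the same cone. Use it to define $\tilde{\mathcal H}=\rho$ there, extend evenly, and put $\tilde{\mathcal H}=\mathcal H$ elsewhere. The inverse function theorem gives the estimate, and convexity persists because $l\ge2$.

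The eikonal equation holds by construction. Along a backward characteristic, $\tau+\varphi$ decreases at unit rate. Outside $K$ the characteristic is a ray of the old medium, so it cannot leave $\mathcal U$ before reaching $s$. Since $\tau+\varphi$ is bounded on $K$, the characteristic eventually leaves $K$ for good. It then reaches $s$ at the required time. **Q.E.D.**

## ADMISSIBLE MODELS

Write the source and receiver positions as $s=m-h$ and $r=m+h$. An *event* is a point $(m,h,t,p,q)$, where $t$ is time and $p,q\in\mathbf R^d$ are the slopes in midpoint and half offset. Put $z=(t,p)\in\mathbf R^n$. Fix a compact set $\mathcal M$, symmetric under $h\mapsto-h$, which contains $(m,h,z)$ for every event passed by the mute.

For a function $u$ on the surface, define
$$\bar u(m,h)=u(m-h)+u(m+h),\qquad a[u]=(\bar u,\nabla_m\bar u),\qquad b[u]=\nabla_h\bar u .$$
A scatterer at $y$ produces the events
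$$z=\Phi(m,h,y):=a[\tau(\cdot,y)],\qquad q=b[\tau(\cdot,y)].$$

An *admissible model* is a table together with an open migration aperture $\mathcal V$, symmetric in $h$, such that $(m,h,y)\mapsto(m,h,\Phi)$ is a diffeomorphism from $\mathcal V$ onto a neighborhood of $\mathcal M$. This is the usual condition for invertibility of common offset migration (Beylkin, 1985). Each event then has a migrated position $y$ and a predicted offset slope $P=P_\tau$, given by
$$P(m,h,\Phi(m,h,y))=b[\tau(\cdot,y)].$$
Since $\Phi$ is even in $h$, *$P$ is odd in $h$*.

Admissibility survives the perturbations of Lemma 1, after shrinking $\mathcal V$. Indeed, $\Phi$ is bi-Lipschitz in $y$ on a compact neighborhood of the preimage of $\mathcal M$, and $a[\varphi]$ is small together with its Lipschitz constant in $y$. Injectivity persists, and the image still covers $\mathcal M$ by the contraction principle. The smallness thresholds, here and in Lemma 1, are locally uniform in $\tau\in C^\infty(\mathcal U)$.

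Suppress $(m,h)$ from the notation. If an event migrates to $y'$ in the model $\tau+\varphi$, then
$$\Phi(y')+a[\varphi(\cdot,y')]=z,\qquad P_{\tau+\varphi}(z)=P\big(z-a[\varphi(\cdot,y')]\big)+b[\varphi(\cdot,y')].\tag{1}$$
At each event define the linear operators
$$Xu=\Phi_y^{-1}a[u],\qquad Lu=b[u]-P_z\,a[u],$$
where subscripts denote Jacobian matrices. By (1), the first variations are $\delta y=-X\varphi(\cdot,y)$ and $\delta P=L\varphi(\cdot,y)$. Differentiating the definition of $P$ gives
$$L\,\partial_{y_i}\tau=0,\qquad X\,\partial_{y_i}\tau=\text{the $i$th unit vector}.\tag{2}$$

## ASYMPTOTIC FORM OF THE OBJECTIVE

The objective of Symes (1999) is $\frac12\|H\chi FWGS\|^2$. Here $S$ is the data, $F$ is Born modeling bin by bin, $G$ is its approximate inverse, $W=\nabla_h$, $\chi$ is the mute, and $H=(I-\nabla^2)^{-1/2}$.

Let $\lambda$ be the wavelength parameter, and write the covector dual to $(t,m,h)$ as $\omega(1,-p,-q)/\lambda$. I include dip and bandpass filters in the mute. Thus $\chi(m,h,t,p,q,\omega)$ is any real smooth function with compact support in $\omega\ne0$.

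For an admissible model, Egorov's theorem shows that $H\chi FWG$ is a semiclassical pseudodifferential operator. Up to a factor $\pm i$, its principal symbol is
$$A_\tau=\frac{\chi\,(P_\tau-q)}{\sqrt{1+|p|^2+|q|^2}} .$$
Amplitudes enter only at lower order (compare Stolk and Symes, 2003). I take the leading part as the definition:
$$J_\lambda[\tau,S]=\tfrac12\|\mathrm{Op}_\lambda(A_\tau)S\|^2 .$$

The Gaussian wave packet transform of $S$ defines a nonnegative measure on phase space of mass $\|S\|^2$. For compactly supported smooth symbols, $\langle\mathrm{Op}_\lambda(A)S,\mathrm{Op}_\lambda(A')S\rangle$ equals the integral of $A\cdot\overline{A'}$ against this measure, with error $O(\lambda)\|S\|^2$. The constant depends on finitely many derivatives of the symbols (Zworski, 2012, Chapters 4 and 13).

Multiply that measure by $\chi^2/(1+|p|^2+|q|^2)$ and integrate out $\omega$. The result is a measure $\nu_{\lambda,S}$ on events, which does not depend on the model. Then
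$$J_\lambda[\tau,S]=J[\tau,\nu_{\lambda,S}]+O(\lambda)\|S\|^2,\qquad J[\tau,\nu]=\frac12\int|P_\tau(m,h,z)-q|^2\,d\nu .\tag{3}$$
The same holds for the first variation in any fixed direction $\varphi$.

I call $J$ the *asymptotic objective*. In what follows, $\nu$ is any finite nonnegative measure on events with compact support lying over $\mathcal M$. It may be singular, as it is for isolated reflectors, and it may contain multiples or other noise. It is *noise free* if it is carried by the set $q=P_{\tau^*}$ for some admissible $\tau^*$. I write $J[\tau]$ when $\nu$ is fixed, and $R=P-q$ for the residual.

A model $\tau$ is *stationary* if
$$\delta J=\int R\cdot L\varphi(\cdot,y)\,d\nu=0\qquad\text{for all }\varphi\in C_0^\infty(\mathcal U).$$
It is a *local minimizer* if for each compact $K\subset\mathcal U$ there are $l$ and $\delta>0$ such that $J[\tau+\varphi]\ge J[\tau]$ whenever $\varphi$ is supported in $K$ and $|\varphi|_l<\delta$.

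With respect to $y$, this is the weak local minimum of the calculus of variations. By Lemma 1, it holds if the medium minimizes $J$ among media whose slowness surfaces are uniformly close to its own, together with some finite number of angular derivatives.

## GLOBAL ANALYSIS OF LOCAL MINIMIZERS

Given smooth functions $u_0,\dots,u_n$ on $\mathbf R^d$, define a vector field $D=D(u_0,\dots,u_n)$ on $(m,h)$ space by
$$D_i=\det\big(\partial_{h_i}\bar u_j,\ \bar u_j,\ \nabla_m\bar u_j\big)_{j=0,\dots,n},\qquad i=1,\dots,d .$$
This field is odd in $h$ and *does not depend on the model*. Column operations give
$$\det\big((Lu_j)_i,\ Xu_j\big)_{j=0,\dots,n}=\frac{D_i}{\det\Phi_y}.\tag{4}$$

On the torus $(\mathbf R/2\pi\mathbf Z)^n$ put
$$\gamma_0(\theta)=\prod_{k=1}^n\cos\theta_k,\qquad\gamma_k(\theta)=\sin\theta_k\quad(1\le k\le n),$$
and denote the mean over the torus by $\langle\cdot\rangle$. Choose $\zeta\in C_0^\infty(\mathcal U)$ equal to one near all pairs $(m\pm h,y)$ that arise from $\mathcal M$. For real $u_j$ and a real smooth function $\psi(y)$, set
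$$\varphi_{N,\theta}(s,y)=\frac\delta N\,\zeta(s,y)\,\psi(y)\sum_{j=0}^nu_j(s)\,\gamma_j(Ny+\theta).$$
These functions have a common compact support, and $|\varphi_{N,\theta}|_l\le C_l\delta$ for all $N\ge1$ and all $\theta$.

**Key Lemma:** For each sufficiently small $\delta>0$, as $N\to\infty$,
$$\big\langle J[\tau+\varphi_{N,\theta}]\big\rangle-J[\tau]=\frac{\delta^{n+1}}{2^nN}\int\psi(y)^{n+1}\,\frac{R\cdot D}{\det\Phi_y}\,d\nu+O(N^{-2}).$$

**Proof of Key Lemma:** Fix an event, with migrated positions $y$ and $y'$ before and after the perturbation. Then $y'-y=O(1/N)$. This estimate and those below are uniform in the event and in $\theta$. Put $c=\delta\psi(y)$ and $\theta'=Ny'+\theta$. Taylor expansion of (1) gives
$$Ny+\theta=\theta'+c\sum_j\gamma_j(\theta')Xu_j+O(N^{-1}),$$
$$\Delta P:=P_{\tau+\varphi_{N,\theta}}-P=\frac cN\sum_j\gamma_j(\theta')Lu_j+O(N^{-2}).$$

For small $\delta$, the map $\Gamma(\vartheta)=\vartheta+c\sum_j\gamma_j(\vartheta)Xu_j$ is an orientation preserving diffeomorphism of the torus with uniformly Lipschitz inverse. Hence $\theta'=\Gamma^{-1}(Ny+\theta)+O(1/N)$. Average over $\theta$ and substitute $Ny+\theta=\Gamma(\vartheta)$:
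$$\langle\Delta P\rangle=\frac cN\sum_j\big\langle\gamma_j\det\Gamma_\vartheta\big\rangle\,Lu_j+O(N^{-2}).$$

Expand the determinant multilinearly. The sum becomes a linear combination of the integrals
$$\int\gamma_{j_0}\,d\gamma_{j_1}\wedge\dots\wedge d\gamma_{j_k}\wedge d\vartheta_{i_1}\wedge\dots\wedge d\vartheta_{i_{n-k}},\qquad0\le k\le n .$$
By Stokes' theorem these are alternating in $j_0,\dots,j_k$, so only distinct indices contribute. There are two cases.

- If no index is $0$, the integrand is $\sin\vartheta_{j_0}$ times a function of the other angles. The integral vanishes.
- If one index is $0$, move it to the front. The integrand is then zero or $\pm\gamma_0\cos\vartheta_{j_1}\cdots\cos\vartheta_{j_k}$. Its mean vanishes unless $k=n$. For the indices $(0,1,\dots,n)$ the mean is $2^{-n}$.

The surviving terms are indexed by the permutations of $(0,\dots,n)$, with their signs. They add up to $2^{-n}c^n$ times the determinant in (4). Thus
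$$\langle\Delta P\rangle=\frac{c^{n+1}}{2^nN}\,\frac D{\det\Phi_y}+O(N^{-2}).$$
The change in $J$ is $\int(R\cdot\Delta P+\frac12|\Delta P|^2)\,d\nu$, and $|\Delta P|^2=O(N^{-2})$. **Q.E.D.**

The average is taken over the phase $\theta$, one event at a time. This is why $\nu$ needs no regularity. The next lemma shows that the drifts detect every odd residual.

**Lemma 2:** Let $\mu$ be a compactly supported finite $\mathbf R^d$-valued measure on $(m,h)$ space. Suppose that $\int D(u_0,\dots,u_n)\cdot d\mu=0$ for all smooth $u_j$. Then $\mu$ annihilates every continuous vector field that is odd in $h$.

**Proof:** It suffices to show that the bounded continuous function
$$M(k,\kappa)=\int e^{ik\cdot m}\sin(\kappa\cdot h)\,d\mu$$
vanishes. By multilinearity, complex $u_j$ are allowed. Take $u_0=e^{i\sigma\cdot s}$, $u_1=\frac12$ and $u_2=e^{i\rho\cdot s}$, and put $k=\sigma+\rho$, $\kappa=\sigma-\rho$. Then $\bar u_1=1$, $\bar u_0=2e^{i\sigma\cdot m}\cos(\sigma\cdot h)$, and similarly for $\bar u_2$.

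If $d=1$, then
$$D=\partial_h\bar u_0\,\partial_m\bar u_2-\partial_h\bar u_2\,\partial_m\bar u_0=-4i\sigma\rho\,e^{ikm}\sin\kappa h .$$
So $M=0$ on a dense set, and hence everywhere.

If $d=2$, take $u_3$ to be half of either coordinate function. Up to constant factors, the two choices give the fields
$$e^{ik\cdot m}\big[\rho_j\,\sigma\sin(\sigma\cdot h)\cos(\rho\cdot h)-\sigma_j\,\rho\sin(\rho\cdot h)\cos(\sigma\cdot h)\big],\qquad j=1,2 .$$
When $\sigma$ and $\rho$ are independent, combine these using a coefficient vector orthogonal to $\sigma$. It follows that $\mu$ annihilates $e^{ik\cdot m}\sigma\sin(\sigma\cdot h)\cos(\rho\cdot h)$. By continuity,
$$(k+\kappa)\cdot\big[M(k,k)+M(k,\kappa)\big]=0\qquad\text{for all }k,\kappa .$$
The parts of this identity that are odd and even in $\kappa$ are
$$\kappa\cdot M(k,k)+k\cdot M(k,\kappa)=0,\qquad k\cdot M(k,k)+\kappa\cdot M(k,\kappa)=0 .$$
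Let $\kappa\to\infty$ in the first. Since $M$ is bounded, $M(k,k)=0$. Thus $M(k,\kappa)$ is orthogonal to both $k$ and $\kappa$. It vanishes whenever they are independent, and hence everywhere. **Q.E.D.**

Now let $\tau$ be a local minimizer, and fix a small $\delta$. The left side in the Key Lemma is nonnegative for every $N$, so the integral on the right is nonnegative. Replacing $u_0$ by $-u_0$ shows that it is zero.

By polarization, $\psi^{n+1}$ may be replaced by any smooth $\psi$. Apply Lemma 2 to the projection of $\psi(y)R\,\nu/\det\Phi_y$ on $(m,h)$ space. This gives
$$\int\psi(y)\,\frac{R\cdot V(m,h)}{\det\Phi_y}\,d\nu=0$$
for every continuous odd $V$. Sums of the products $\psi(y)V(m,h)$ are uniformly dense among continuous odd fields on the preimage of $\mathcal M$. Also $\det\Phi_y$ is even in $h$ and nowhere zero. Therefore
$$\int R\cdot V(m,h,z)\,d\nu=0\quad\text{for every continuous $V$ on $\mathcal M$ that is odd in $h$.}\tag{5}$$

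For any other admissible model $\tilde\tau$, the field $V=P_{\tilde\tau}-P_\tau$ is odd. By (5),
$$J[\tilde\tau]=J[\tau]+\frac12\int|P_{\tilde\tau}-P_\tau|^2\,d\nu .\tag{6}$$
This establishes the main result.

**Theorem 1:** In dimension two or three, and for any data measure $\nu$, every admissible local minimizer of $J$ is a global minimizer over all admissible models. If $\nu$ is noise free, then $J=0$ at every local minimizer.

## THE SECOND VARIATION IN TWO DIMENSIONS

For $n=2$ the drift can already be seen in the Hessian. Suppose that the second variation of $J$ at $\tau$ is nonnegative for every $\varphi\in C_0^\infty(\mathcal U)$. I will derive (5) again.

By (1), at $\epsilon=0$,
$$\partial_\epsilon^2P_{\tau+\epsilon\varphi}=-2\sum_i(X\varphi)_i\,L\,\partial_{y_i}\varphi+P_{zz}(a[\varphi],a[\varphi]).$$
Take
$$\varphi=\zeta\,\psi(y)\big[f(s)\cos(Ny_1+\theta)+g(s)\sin(Ny_1+\theta)\big].$$
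The second variation is $\int(|L\varphi|^2+R\,\partial_\epsilon^2P)\,d\nu$. Its mean over the scalar phase $\theta$ is
$$N\int\psi^2R\,\big[Lf\,(Xg)_1-Lg\,(Xf)_1\big]\,d\nu+O(1).$$
The integral changes sign with $f$, so it must vanish.

Put $e=\partial_{y_2}\tau(\cdot,y)$, which is positive. By (2) and (4), the bracket equals $D(f,g,e)/\det\Phi_y$. After polarization,
$$\int\psi(y)\,\frac{R\,D(f,g,e)}{\det\Phi_y}\,d\nu=0\qquad\text{for all smooth }\psi,f,g.$$

Let $Q(s,r,y)=\psi(y)[f(s)g(r)-g(s)f(r)]$. Use subscripts $1,2$ for derivatives in its first two arguments, and suppress $y$. Expansion of the determinant gives $\psi D(f,g,e)=2\mathcal BQ$, where
$$\mathcal BQ=(e(s)+e(r))\,Q_{12}(s,r)-e'(s)\big[Q_2(s,r)+Q_2(r,r)\big]-e'(r)\big[Q_1(s,r)+Q_1(s,s)\big].$$
By polynomial approximation, $\int R\,\mathcal BQ/\det\Phi_y\,d\nu=0$ for every smooth $Q$ that is antisymmetric in $(s,r)$.

Replace $e$ by $\zeta e+1-\zeta$. This makes $e$ globally defined and positive, and leaves the integral unchanged. Let $V(s,r,y)$ be smooth with compact support in $\{s<r\}$. For each $y$, solve
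$$(e(s)+e(r))\,Q_{12}-e'(s)\,Q_2-e'(r)\,Q_1=V\qquad\text{in }s\le r,$$
with zero Cauchy data on the diagonal.

This is a linear hyperbolic equation whose characteristics are the coordinate lines. It has a global solution, smooth in all variables. The domain of dependence of $(s,r)$ is the triangle $s\le s'\le r'\le r$, so $Q$ vanishes near the diagonal. Extend $Q$ antisymmetrically. Then $\mathcal BQ$ is the odd extension of $V$. Such extensions are uniformly dense, on compact sets, among continuous odd functions. Hence (5) and (6) hold.

**Theorem 2:** In dimension two, and for any $\nu$, an admissible model at which the second variation of $J$ is nonnegative is a global minimizer. Every other stationary point has a direction of strictly negative curvature.

Thus in two dimensions the topology in Theorem 1 is immaterial. It is enough that $\tau$ be a local minimizer along each line $\tau+\epsilon\varphi$.

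## GLOBAL ANALYSIS OF STATIONARY POINTS: DIFFUSE REFLECTIVITY

Saddle points can also be excluded, in both dimensions, when the scattering is rich enough.

Let $\Sigma\subset\mathbf R^d$ be compact and convex with nonempty interior. For $0<h_{\max}\le\infty$, put
$$\Pi=\{(m,h):m\pm h\in\Sigma,\ |h|\le h_{\max}\},\qquad\Pi_c=\Pi\cap\{|h|<c\}.$$
An admissible model has *fixed spread* if its aperture is the product of a neighborhood of $\Pi$ with an open set of subsurface points. Assume this of both the trial model $\tau(s,y)$ and the true model $\tau^*(s,x)$. Stars mark quantities belonging to the latter.

A noise free measure $\nu$ is *diffuse* if, in the true coordinates $(m,h,x)$, it has a bounded density $w$ with these properties:

- $w$ vanishes outside $\Pi\times\Omega$, where $\Omega$ is a nonempty connected open set;
- each point of $\Omega$ has a neighborhood $O$ and a constant $c>0$ such that $w\ge c$ on $\Pi_c\times O$.

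This describes a reflectivity with some energy, however weak, at every dip seen by the near offsets. The larger offsets may be muted or weighted in any way.

Fix an interior point $s_0$ of $\Sigma$. For $x\in\Omega$, define $\Psi(x)$ by migrating the zero offset event at $s_0$:
$$\Phi(s_0,0,\Psi(x))=\Phi^*(s_0,0,x).$$
These events lie over $\mathcal M$, so $\Psi$ is a diffeomorphism from $\Omega$ onto an open set. If $\tau(\cdot,y)=\tau^*(\cdot,x)$ on $\Sigma$ for some $x\in\Omega$, then necessarily $y=\Psi(x)$.

**Lemma 3:** For diffuse $\nu$, $J[\tau]=0$ if and only if
$$\tau(s,\Psi(x))=\tau^*(s,x)\qquad\text{on }\Sigma\times\Omega.\tag{7}$$

**Proof:** If (7) holds, then $P=P^*$ on all events scattered from $\Omega$, so $J[\tau]=0$.

Conversely, let $J[\tau]=0$ and $x\in\Omega$. Both $u=\tau^*(\cdot,x)$ and $u=\tau(\cdot,\Psi(x))$ satisfy $b[u]=P(m,h,a[u])$ on some $\Pi_c$. Differentiate in $h$ at $h=0$:
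$$2\nabla^2u(m)=P_h\big(m,0,2u(m),2\nabla u(m)\big).$$
The two functions have the same value and gradient at $s_0$. Uniqueness for ordinary differential equations, along segments from $s_0$, gives (7). **Q.E.D.**

Fix $x_0\in\Omega$. Let $L_0$ be the operator $L$ of the true model at the events scattered from $x_0$. Let $\mathcal E$ be the span of the $n$ functions $\partial_{x_i}\tau^*(\cdot,x_0)$. Admissibility at $h=0$ implies that exactly one element of $\mathcal E$ has a prescribed value and gradient at a given point of $\Sigma$.

**Lemma 4:** For each $c>0$ there is a constant $C$ such that
$$\|f\|^2_{H^1(\Sigma)}\le C\int_{\Pi_c}|L_0f|^2\,dm\,dh$$
for all $f\in H^1(\Sigma)$ that are orthogonal to $\mathcal E$ in $L^2(\Sigma)$.

**Proof:** We have
$$L_0f=(I-P^*_p)\nabla f(r)-(I+P_p^*)\nabla f(s)-P_t^*\,(f(s)+f(r)).$$
Since $P^*$ vanishes at $h=0$, we may decrease $c$ so that $c<h_{\max}$ and $|P_p^*|\le\frac12$ on $\Pi_c$.

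I first show that the kernel of $L_0$ on $\Pi_c$ is $\mathcal E$. It contains $\mathcal E$ by (2). Suppose that $L_0f=0$. For almost every $r_0$, the equation holds at $r=r_0$ for almost all $s\in\Sigma$ with $|s-r_0|<2c$, and $r_0$ is an interior Lebesgue point of $f$. Subtract from $f$ the element of $\mathcal E$ with value $f(r_0)$ and gradient $\nabla f(r_0)$ at $r_0$. The difference $g$ satisfies
$$(I+P_p^*)\nabla g(s)=-P_t^*\,g(s)$$
on that convex set. Hence $g$ is smooth in its interior. Since $g(r_0)=0$, it vanishes along each segment from $r_0$. So $f$ agrees locally with elements of $\mathcal E$. These coincide on overlaps, and $f\in\mathcal E$.

If the inequality failed, there would be $f_j\perp\mathcal E$ of unit $H^1$ norm with $L_0f_j\to0$ in $L^2(\Pi_c)$. A subsequence converges weakly in $H^1$ and strongly in $L^2$. Its limit lies in $\mathcal E$ and is orthogonal to $\mathcal E$, so it is zero.

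Expand $\int_{\Pi_c}|L_0f_j|^2$. The terms containing an undifferentiated $f_j$ tend to zero. So does the term pairing $\nabla f_j(s)$ with $\nabla f_j(r)$, because it is the quadratic form of a Hilbert–Schmidt operator. The two remaining squares dominate a positive multiple of $\|\nabla f_j\|^2$. Thus $f_j\to0$ in $H^1$, a contradiction. **Q.E.D.**

Say that $y$ *matches $x_0$ within $\epsilon$* if, for some invertible matrix $B$,
$$\|\tau(\cdot,y)-\tau^*(\cdot,x_0)\|_{C^1(\Sigma)}+\|\tau_y(\cdot,y)B-\tau_x^*(\cdot,x_0)\|_{C^1(\Sigma)}<\epsilon .$$
This is an open condition on $y$. At a stationary point, an approximate match forces an exact one.

**Lemma 5:** Each $x_0\in\Omega$ has a tolerance $\epsilon(x_0)>0$, independent of $\tau$, with the following property. If $\tau$ is stationary and $y$ matches $x_0$ within $\epsilon(x_0)$, then $\tau(\cdot,y)=\tau^*(\cdot,x)$ on $\Sigma$ for some $x\in\Omega$.

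**Proof:** In the trial coordinates $(m,h,y)$, the density of $\nu$ is $\tilde w=w\,|\det\Phi_y|/|\det\Phi_x^*|$. Test stationarity with products $g(s)\psi(y)$, where $g$ runs over a countable set of smooth functions dense in $C^1(\Sigma)$. For almost every $y$ this gives
$$\int_\Pi\tilde w\,R\cdot Lg\,dm\,dh=0\qquad\text{for all }g\in C^1(\Sigma).\tag{8}$$

Let such a $y$ match $x_0$ within a small $\epsilon$. The true scattering point of each event in (8) is then within $O(\epsilon)$ of $x_0$. So $|\det B|\,\tilde w$ is bounded above on $\Pi$, and bounded below by a positive constant on some $\Pi_c$. These bounds and all constants below depend only on $\tau^*$, $\nu$ and $x_0$.

By the implicit function theorem there is a point $x=x_0+O(\epsilon)$, depending continuously on $\tau(\cdot,y)$, such that
$$f=\tau(\cdot,y)-\tau^*(\cdot,x)$$
is orthogonal to $\mathcal E$. Put $z^*=a[\tau^*(\cdot,x)]$. At the events in (8),
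$$R=b[f]-\big(P^*(z^*+a[f])-P^*(z^*)\big)=L_0f+O(\epsilon)\,|a[f]| .$$
Moreover $P_z=b[\tau_yB]\,(\Phi_yB)^{-1}$ is within $O(\epsilon)$ of the true value at $x_0$. Hence
$$Lf=L_0f+O(\epsilon)\,|a[f]| .$$
It follows that $R\cdot Lf\ge\frac12|L_0f|^2-C\epsilon^2|a[f]|^2$. Take $g=f$ in (8), multiply by $|\det B|$, and use Lemma 4:
$$0\ge(c'-C'\epsilon^2)\,\|f\|_{H^1(\Sigma)}^2,\qquad c'>0.$$
For small $\epsilon$ this forces $f=0$. By continuity the conclusion extends from almost every matching $y$ to all of them. **Q.E.D.**

Call $\tau$ *anchored* if some $y$ matches some $x_0\in\Omega$ within $\epsilon(x_0)$. For instance, it suffices that $\tau=\tau^*$ on $\Sigma\times O$ for one ball $O\subset\Omega$, however small. This plays the part of the known surface velocity in the layered theory.

Let $\tau$ be stationary and anchored. Let $Z$ be the interior of the set of $x\in\Omega$ for which $\tau(\cdot,\Psi(x))=\tau^*(\cdot,x)$ on $\Sigma$. Lemma 5 applies to a nonempty open set of points $y$, so $Z$ is not empty.

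Suppose that $x_1\in\Omega$ lies in the closure of $Z$. By continuity, both the identity and its first $x$-derivative hold at $x_1$. Thus $\Psi(x_1)$ matches $x_1$ with zero error, for $B=\Psi_x(x_1)$. Lemma 5 then applies to all $y$ near $\Psi(x_1)$, and so $x_1\in Z$. Since $\Omega$ is connected, $Z=\Omega$. Together with Lemma 3 and Theorem 1, this gives

**Theorem 3:** Let $n=2$ or $3$, let $\nu$ be noise free and diffuse, and let the models have fixed spread. Every anchored stationary point of $J$ is a global minimizer and satisfies (7). Every local minimizer satisfies (7), whether anchored or not.

Differentiating (7) gives $\mathcal H(\Psi(x),\eta)=\mathcal H^*(x,\Psi_x^T\eta)$ in the directions illuminated from $\Sigma$. In those directions the estimated medium is the true one, written in other coordinates.

If the true medium is isotropic, then $\mathcal H^2$ is quadratic in these directions. It therefore defines a Riemannian metric on $\Psi(\Omega)$, for which $\Psi^{-1}$ is a conformal chart. Two such charts differ by a Euclidean conformal map, which is analytic. Knowledge of $\Psi$ on one open set thus determines $\Psi$, and the true velocity, throughout $\Omega$.

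## FINITE FREQUENCY AND NOISE

Let $\mathcal A$ be a set of admissible models with common $\mathcal U$ and $\mathcal V$, compact in $C^\infty(\mathcal U)$. On such a set $P_\tau$ and its derivatives depend continuously on $\tau$, and the error in (3) is uniform.

**Theorem 4:**

(a) Given $\epsilon,\delta>0$ and $l\ge2$, there are constants $\gamma,\lambda_0>0$ and a *finite* set $\mathcal F\subset C_0^\infty(\mathcal U)$, whose members satisfy $|\varphi|_l<\delta$, with the following property. Suppose that $\lambda<\lambda_0$, $\|S\|\le1$, $\tau\in\mathcal A$, and
$$J_\lambda[\tau,S]\ge\inf_{\mathcal A}J_\lambda[\cdot,S]+\epsilon .$$
Then for some $\varphi\in\mathcal F$ the model $\tau+\varphi$ is admissible, though not necessarily in $\mathcal A$, and
$$J_\lambda[\tau+\varphi,S]\le J_\lambda[\tau,S]-\gamma .$$

(b) In the setting of Theorem 3, suppose that all models in $\mathcal A$ agree with $\tau^*$ on $\Sigma\times O$, for a fixed ball $O\subset\Omega$. Let $\lambda_j\to0$. Let $S_j=S_j^*+E_j$, where $S_j^*$ is bounded in $L^2$, $\nu_{\lambda_j,S_j^*}$ converges weakly to the diffuse measure $\nu$, and $\|E_j\|\to0$. Suppose that the first variation of $J_{\lambda_j}[\cdot,S_j]$ at $\tau_j\in\mathcal A$ tends to zero in each fixed direction $\varphi$. Then $J_{\lambda_j}[\tau_j,S_j]\to0$, and $\tau_j(s,\Psi_j(x))\to\tau^*(s,x)$ uniformly on $\Sigma\times\Omega$.

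**Proof:** (a) The measures $\nu_{\lambda,S}$ have a common compact support and bounded mass, so they lie in a weakly compact set $\mathcal N$ of nonnegative measures. The function $J$ is jointly continuous on $\mathcal A\times\mathcal N$. Hence the pairs $(\tau,\nu)$ with
$$J[\tau,\nu]\ge\min_{\mathcal A}J[\cdot,\nu]+\epsilon/2$$
form a compact set.

By Theorem 1, each such pair admits a $\varphi$, with $|\varphi|_l$ as small as we please, that strictly decreases $J$. On a closed neighborhood of the pair, the same $\varphi$ preserves admissibility and decreases $J$ by a fixed amount. A finite subcover gives $\mathcal F$ and a common decrease $2\gamma$. The error in (3) is uniform over the finitely many compact families of models involved. Choose $\lambda_0$ so that it is less than $\min(\epsilon/4,\gamma/2)$.

(b) The measures $\nu_{\lambda_j,S_j}$ and $\nu_{\lambda_j,S_j^*}$ differ in total variation by $O(\|E_j\|)$, so both converge to $\nu$. Let $\tau$ be the limit of any convergent subsequence of $\tau_j$. By (3) for first variations, $\tau$ is stationary for $J[\cdot,\nu]$. It is also anchored. Theorem 3 gives $J[\tau,\nu]=0$ and (7), so both conclusions hold along that subsequence. Since $\mathcal A$ is compact, they hold for the whole sequence. **Q.E.D.**

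In part (a), one finite list of moves serves for all data and all sufficiently high frequencies. The list does not need to be refined as $\lambda$ decreases.

## WHAT IS NOT PROVED

The theorems use the freedom to vary the slowness surface at each point. They do not decide whether the same objective has spurious minima within isotropic media, or within a fixed coarse parametrization. The perturbations in the Key Lemma are oscillatory, and a strong smoothness constraint can exclude them.

The results describe interior points of the admissible class. They do not prevent an iteration from running into a caustic. Beyond caustics, bin by bin migration can produce kinematic artifacts even in the correct medium (Stolk and Symes, 2004), so a different objective is needed there.

For inconsistent data, (5) says that a local minimizer fits the slopes as well as any continuous odd field can. If no medium does so, there is no local minimizer, and descent must be stopped or regularized.

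Finally, the constants in Theorem 4 come from compactness and are not explicit, and I do not know whether Theorem 2 holds in three dimensions.
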